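# Two-Way Splitting for Monte Carlo Integration: A Sharp Threshold for the Sampler Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel splitting evaluates a high-dimensional integral by sampling from $n$ nested sets with Markov kernels. Known complexity bounds require a spectral gap, or a sampling error that vanishes as $n$ grows. We show that a constant total variation error is enough, even if it holds only on average over the starting point. Higher accuracy is needed only on the strata that carry the integral. If the level entrance probabilities are at least $r$, the critical error is exactly $2r/(1+r)^2$. At any fixed relative distance below it, a rare-event probability can be estimated to relative error $\varepsilon$ with $\mathcal O(n^2r^{-1}(\ln n+\varepsilon^{-2}))$ kernel calls, which is optimal apart from the term $\ln n$. At the critical value, every black-box algorithm needs exponentially many calls. Our algorithm moves both up and down the levels, and we prove that this is necessary.

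## 1 Introduction

The subject of this paper is the cost of estimating

$$z=\mathbb E_f[\varphi(\mathbf X)]=\int_{\mathscr X}\varphi(\mathbf x)f(\mathbf x)\,\mathrm d\mathbf x ,$$

or the corresponding sum. Here $f$ is a probability density on a Borel set $\mathscr X\subseteq\mathbb R^d$, and $\varphi\ge0$ is square integrable with $z>0$.

Rare-event probabilities and normalizing constants have this form, and are often determined by regions that samples from $f$ almost never reach. Splitting methods [2] approach such regions through $n$ nested sets, using a Markov kernel in each. Vaisman, Salomone and Kroese [17] extended the idea to general integrands with their Stratified Splitting algorithm (SSA). Their complexity theorem guarantees relative error $\varepsilon$ if each level is sampled with total variation error at most $\varepsilon\underline r_t/(32n)$, where $\underline r_t=\min\{r_t,1-r_t\}$ and $r_t$ is the level entrance probability. The total sample size is of order at least $n^3\varepsilon^{-2}$.

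Later work covers dependent particles. Marion, Mathews and Schmidler [14] analyze sequential Monte Carlo (SMC) with $N$ particles when the error from a warm start is at most $1/(8Nn)$. For normalizing constants, Le Fay, Chopin and Vihola [12] show that standard SMC needs about $n^2\varepsilon^{-2}$ samples, each with an error of about $\varepsilon^2/n^2$ on average over the starting point. For waste-free SMC with reversible kernels of spectral gap $\gamma$, they obtain $\mathcal O(n^3\gamma^{-1}\varepsilon^{-2})$ transitions. Weak Poincaré inequalities [6], approximate spectral gaps [1] and $s$-conductance [21] permit an exceptional set on which the chain does not mix. To our knowledge, the multilevel guarantees obtained in this way need its mass to vanish as $n$ grows.

We show that the error at intermediate levels need not decrease with either $n$ or $\varepsilon$, and we determine how large it may be. When each level retains half of the previous one, the threshold is $4/9$. The kernels may be reducible and non-reversible. The hypotheses of [17, Theorem 2] imply ours (Remark 2), and we also save a factor of order $n$ in the sample size.

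The resulting Two-way Splitting algorithm (TSA) is built on simulated tempering [13], whose version for nested sets is diffusive nested sampling [3]. That backtracking can stop errors from accumulating goes back to Sinclair and Jerrum [16], for inexact counts; see also [15, 5]. Level-by-level analyses of tempering, and the sequential learning of its weights, appear in [19, 4]. Our contributions are the sharp threshold, the separation from one-way methods, and a procedure that learns the weights in nearly quadratic time while a constant fraction of every level fails to mix.

Section 2 describes the TSA and Section 3 states its complexity. Section 4 contains the lower bounds, and Section 5 discusses limitations. The upper bounds are proved in the appendix.

## 2 Two-way splitting algorithm

### 2.1 Multilevel framework

As in [17], let $\mathscr X=\mathscr X_0\supseteq\dots\supseteq\mathscr X_n=\emptyset$, $n\ge2$, with strata $\mathscr Z_t=\mathscr X_{t-1}\setminus\mathscr X_t$. For $1\le t\le n$, put

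$$q_t=\mathbb P_f(\mathbf X\in\mathscr X_{t-1})>0,\qquad \mu_t=\mathbb P_f(\mathbf X\in\cdot\mid \mathbf X\in\mathscr X_{t-1}).$$

The entrance probabilities are $r_t=q_{t+1}/q_t$ for $t<n$.

At level $t$ we can simulate a Markov kernel $K_t$ on $\mathscr X_{t-1}$ that leaves $\mu_t$ invariant. It may consist of many steps of a simpler chain. We take $K_1(x,\cdot)=\mu_1$, a direct draw from $f$. A *call* is one draw from one of these kernels.

The algorithm is given lower bounds $0<\rho_t\le r_t$ and a number $V$, where

$$V\ge z^{-2}\sum_{t=1}^n q_t\,\mathbb E_f[\varphi^2\mathbf 1_{\mathscr Z_t}].\qquad\text{We write}\quad\Lambda=\sum_{t<n}\rho_t^{-1}.$$

In the *rare-event case* $\varphi=\mathbf 1_{\mathscr Z_n}$, we have $z=q_n$ and may take $V=1$.

**Remark 1 (Tempering).** Unnormalized densities $1=g_1\ge\dots\ge g_n$ with respect to $f$ fit this framework. Add a uniform coordinate $u\in[0,1]$ and let $\mathscr X_{t-1}=\{(x,u):u\le g_t(x)\}$. After each move of $x$ at level $t$, redraw $u$ uniformly in $[0,g_t(x)]$. Then $q_t=\mathbb E_f[g_t]$, and total variation errors are unchanged.

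### 2.2 The TSA set-up

The TSA has parameters $\theta\in(0,1/10]$ and $\gamma\in(0,1]$. Put $A=64/\theta^2$. The constants $M,C,C'$ below depend only on $\theta$ and are fixed in the appendix.

A *block* is an interval of levels $I=[s,s']$. Its length is $\ell=s'-s$, and we write $\Lambda_I=\sum_{s\le t<s'}\rho_t^{-1}\ge\ell$. A *profile* on $I$ is a vector $v=(v_t)_{t\in I}$ of integer powers of two such that

$$v_s=1,\qquad \rho_t/A^2\le v_{t+1}/v_t\le A^2 .$$

It serves as a guess for $(q_t/q_s)_{t\in I}$. A vector is *$c$-accurate* if $1/c\le v_tq_s/q_t\le c$ for all $t\in I$. Every $A$-accurate vector of powers of two with first entry $1$ is a profile. To *round* a vector, we lower each entry to a power of two. If this is impossible or does not give a profile, we use $(1,\dots,1)$ instead.

The *walk* on $I$ with profile $v$ is a continuous-time Markov chain $(Y_\tau)$ on the pairs $(t,x)$ with $t\in I$ and $x\in\mathscr X_{t-1}$. It has two kinds of move.

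1. At rate $1$, replace $x$ by a draw from $K_t(x,\cdot)$.
2. For each $t'=t\pm1$ in $I$ with $x\in\mathscr X_{t'-1}$, move to $(t',x)$ at rate $\min\{1,v_t/v_{t'}\}$.

The distribution $\pi(t,\mathrm dx)=\pi_t\mu_t(\mathrm dx)$ with $\pi_t\propto q_t/v_t$ is invariant, since the second move satisfies detailed balance. A run of duration $T$ makes $T$ calls on average. For such a run, let $L(g)=\int_0^Tg(Y_\tau)\,\mathrm d\tau$, and let $L_t$ be the time spent at level $t$.

Profiles are learned recursively. Set

$$J_I=C\gamma^{-1}\Lambda_I,\qquad T_I=C\gamma^{-1}\ell\Lambda_I,$$

and let $N_I$ be the least odd integer that is at least $C\ln(2\ell)$.

**Algorithm 1: Pilot$(I,x)$**, for $I=[s,s']$ with $\ell\ge1$ and $x\in\mathscr X_{s-1}$.

1. Run the walk on $[s,s]$ from $x$ for time $J_I$, and let $\sigma$ be its normalized occupation measure. A *$\sigma$-run* is a run of duration $T_I$ from $(s,y)$, where $y$ is a fresh draw from $\sigma$.
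2. If $\ell=1$, return the rounding of $(1,\sigma(\mathscr X_s))$.
3. Otherwise let $k=\min\{4M,\ell\}$ and fix $s=s_0<\dots<s_k=s'$ with gaps at most $\lceil\ell/(4M)\rceil$. Set $v\leftarrow(1)$.
4. For $i=1,\dots,k$, perform (a) and (b) for $j=1,\dots,M$, and then perform (c).
   - (a) Make a $\sigma$-run on $[s,s_{i-1}]$ with profile $v$. Let $x'$ be its point at a time chosen uniformly from the time spent at level $s_{i-1}$. Set $v'\leftarrow\text{Pilot}([s_{i-1},s_i],x')$, or $v'\leftarrow(1,\dots,1)$ if that level was not reached. Extend $v$ to a candidate profile $w$ on $[s,s_i]$ by $w_t=v_{s_{i-1}}v'_t$ for $t>s_{i-1}$.
   - (b) Make $N_I$ $\sigma$-runs on $[s,s_i]$ with profile $w$. For each $t$, let $\widehat v^{(j)}_t$ be the median of the values $w_tL_t/L_s$.
   - (c) Let $v$ be the rounding of $(\max_j\widehat v^{(j)}_t)_{t\in[s,s_i]}$.
5. Return $v$.

The maximum in (c) is used because, as we shall show, a poor candidate may underestimate $q_t/q_s$ but is unlikely to overestimate it by much.

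**Algorithm 2: The TSA.**

1. Draw $\mathbf X\sim f$ and set $v\leftarrow\text{Pilot}([1,n],\mathbf X)$.
2. Draw a new $\mathbf X\sim f$. Run the walk on $[1,n]$ with profile $v$ from $(1,\mathbf X)$ for time $T=C\gamma^{-1}n(\Lambda+V)\varepsilon^{-2}$.
3. Compute $\widehat Z=L(F)/L_1$, where $F(t,x)=v_t\,\varphi(x)\mathbf 1_{\mathscr Z_t}(x)$.
4. Return the median of $2\lceil25\ln(1/\delta)\rceil+1$ independent replications of steps 1–3. A replication is stopped, with value $0$, if it would exceed $C'\gamma^{-1}\mathcal N$ calls, where

$$\mathcal N=n\Lambda\ln n+n(\Lambda+V)\varepsilon^{-2}.$$

## 3 Complexity

Throughout, $\varepsilon,\delta\in(0,1/2]$ and $\|\mu-\nu\|_{\rm TV}=\sup_B|\mu(B)-\nu(B)|$.

**Definition 1.** An output $\widehat Z$ is an *$(\varepsilon,\delta)$-approximation* to $z$ if $\mathbb P(|\widehat Z-z|\le\varepsilon z)\ge1-\delta$.

We measure the quality of a kernel by its *average error*

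$$\eta_t=\int\|K_t(x,\cdot)-\mu_t\|_{\rm TV}\,\mu_t(\mathrm dx),$$

the quantity behind the average-mixing time [18]. Unlike the worst-case error, it need not decrease under iteration. For example, split the space into parts of mass $y$ and $1-y$, and let the kernel resample within the current part. Every power of this kernel has average error $2y(1-y)$.

The positive part $D_t(x,\cdot)=(\mu_t-K_t(x,\cdot))^+$ is the mass that the kernel misses. Its share of the integral is

$$\beta=\frac1z\sum_{t=1}^nq_t\int\mu_t(\mathrm dx)\int_{\mathscr Z_t}\varphi(y)\,D_t(x,\mathrm dy).$$

In the rare-event case, $\beta=\eta_n$.

**Theorem 1 (Complexity of the TSA).** *Let $\alpha\in(0,1)$, and suppose that the following hold.*

1. *There are $m_1,\dots,m_n\in[0,1/2]$ with $m_t/r_t+m_{t+1}\le1$ for $t<n$, and*
$$\eta_t\le(1-\alpha)\,2m_t(1-m_t)\quad\text{for all }t.$$
2. *$\beta\le\varepsilon/8$.*

*Then the TSA with $\theta=\alpha/10$ and $\gamma=(\alpha/4)^5/148$ gives an $(\varepsilon,\delta)$-approximation to $z$. The number of calls is at most*

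$$C_\alpha\Big(n\Lambda\ln n+\frac{n(\Lambda+V)}{\varepsilon^2}\Big)\ln\frac1\delta ,$$

*where $C_\alpha$ is bounded by a polynomial in $1/\alpha$. If all $r_t\ge r$, then condition 1 holds, with $m_t=r/(1+r)$, whenever*

$$\max_t\eta_t\le(1-\alpha)\,\eta^*(r),\qquad \eta^*(r)=\frac{2r}{(1+r)^2}.$$

The proof is in Appendix A.

**Remark 2 (Comparison with the SSA bound).** Let $a_t>0$ and $b_t$ be the infimum and supremum of $\varphi$ on $\mathscr Z_t$. Let $\nu_t$ and $\widehat\nu_t$ be $\mu_t$ and $K_t(x,\cdot)$ conditioned on $\mathscr Z_t$. Theorem 2 of [17] assumes

$$\|K_t(x,\cdot)-\mu_t\|_{\rm TV}\le\frac{\varepsilon\underline r_t}{32n},\qquad \|\widehat\nu_t-\nu_t\|_{\rm TV}\le\frac{\varepsilon a_t}{16(b_t-a_t)} .$$

The starting point is suppressed there, and we read these bounds as holding for every $x$. We read the degenerate quantity $\underline r_n$ as $1$.

Condition 1 follows with $\alpha=1/2$, $m_t=r_t/2$ for $t<n$, and $m_n=1/2$. For condition 2, put $p_t=\mu_t(\mathscr Z_t)\ge\underline r_t$. On $\mathscr Z_t$, the measure $D_t(x,\cdot)$ has mass at most $p_t\varepsilon/32$ and is dominated by $p_t[(\varepsilon/32)\nu_t+(\nu_t-\widehat\nu_t)^+]$. Using the first fact for the constant $a_t$ and the second for $\varphi-a_t$ gives

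$$\int_{\mathscr Z_t}\varphi\,\mathrm dD_t(x,\cdot)\le\tfrac3{32}\,\varepsilon\, p_t\,\nu_t(\varphi).$$

Hence $\beta\le3\varepsilon/32$.

One may take $\rho_t=r_t$ and $V=\max_tb_t/(a_tp_t)$. When $1/\underline r_t$ and $b_t/a_t$ are bounded, the total sample size $n^3\varepsilon^{-2}\ln(n/\delta)$ of [17] is thus replaced by $n^2(\ln n+\varepsilon^{-2})\ln(1/\delta)$.

We derive Theorem 1 from a more general statement, in which each kernel need only mix on a little more than half of its space. Write

$$\mathcal E_t(u)=\tfrac12\iint(u(x)-u(y))^2\,\mu_t(\mathrm dx)K_t(x,\mathrm dy).$$

**Theorem 2 (Mixing on cores).** *Suppose that there are sets $G_t\subseteq\mathscr X_{t-1}$, with $G_1=\mathscr X$, such that:*

- *(C1) $\gamma\int_{G_t}(u-c)^2\,\mathrm d\mu_t\le\mathcal E_t(u)$ for all $u\in L^2(\mu_t)$, where $c$ is the $\mu_t$-mean of $u$ on $G_t$;*
- *(C2) $\mu_t(G_t)\ge\frac12+\theta$ for all $t$, and $\mu_{t+1}(G_t\cap G_{t+1})\ge\theta$ for $t<n$;*
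- *(C3) $\sum_t\mathbb E_f[\varphi\mathbf 1_{\mathscr Z_t\setminus G_t}]\le\varepsilon z/4$.*

*Then the TSA gives an $(\varepsilon,\delta)$-approximation with at most $C_\theta\gamma^{-1}\mathcal N\ln(1/\delta)$ calls, where $C_\theta$ is bounded by a polynomial in $1/\theta$.*

We call the $G_t$ *cores*. The algorithm does not know them, and the chains may leave them and become trapped outside. Theorem 2 also covers the warm-start error used in [14],

$$\omega_t=\sup\{\|\nu K_t-\mu_t\|_{\rm TV}:\nu\le2\mu_t\text{ a probability measure}\}.$$

**Proposition 1 (Warm starts).** *Let $b_t=\sup_{\mathscr Z_t}\varphi$. Suppose that $\omega_t\le r_t/16$ for $t<n$, that $\omega_n\le1/16$, and that $\sum_tq_tb_t\omega_t\le\varepsilon z/16$. Then Theorem 2 applies with $\theta=1/10$ and $\gamma=2^{-11}$.*

Both statements are proved in Appendix A.

## 4 Lower bounds

A *black-box algorithm* may draw from $f$ and may apply $K_t$ to any point of $\mathscr X_{t-1}$ that it has already generated. Of each point it learns only the *index* of its stratum and the value of $\varphi$. It is *ascending* if it applies $K_t$ only to outputs of kernels $K_s$ with $s\le t$, where draws from $f$ count as outputs of $K_1$. The TSA is black-box. The SSA, its independent variant, and standard and waste-free SMC on the given levels are ascending.

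All models in this section are finite and have reversible kernels, $\varphi=\mathbf 1_{\mathscr Z_n}$, $r_t\ge r$ and $\beta=\eta_n=0$. We use one simple fact. If two models have $z'/z>(1+\varepsilon)/(1-\varepsilon)$, then an $(\varepsilon,1/3)$-approximation for both forces the two laws of the algorithm's observations to be at total variation distance at least $1/3$.

We first show that the constant in Theorem 1 is exact. The example is a first-order phase transition.

**Proposition 2 (The threshold is sharp).** *Fix $r\in(0,1)$. For all large $n$ there are two models with $\max_t\eta_t\le\eta^*(r)$ such that any black-box $(1/2,1/3)$-approximation for both needs at least $r^{-\lfloor n/2\rfloor}/3$ calls.*

*Proof.* Put $k=\lfloor n/2\rfloor$ and $c=r^k/(1+r)$. Let $j$ be the least integer with $r^{j-1}\le c$, so that $j-k$ depends only on $r$. A point consists of an index and a phase, old or new. The points of index at least $t$ have mass $(r^{t-1}-c)^+$ in the old phase and $c\,\tilde r^{(t-j)^+}$ in the new phase. The two models take $\tilde r=r$ and $\tilde r=\sqrt r$. In both, $r_t\ge r$. For $t\ge2$, the kernel $K_t$ resamples from $\mu_t$ within the current phase.

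The new phase has $\mu_t$-mass $y_t=\min\{1,r^{k+1-t}/(1+r)\}$. This is at most $r/(1+r)$ for $t\le k$ and at least $1/(1+r)$ for $t>k$. Hence $\eta_t\le2y_t(1-y_t)\le\eta^*(r)$, and $\eta_n=0$.

The values of $z$ differ by the factor $r^{-(n-j)/2}$, which exceeds $3$ for large $n$. The observations can be coupled to agree until a draw from $f$ lands in the new phase. Within $N$ calls, this has probability at most $Nc$. Thus $Nc\ge1/3$. ∎

Next, the tolerance of order $\varepsilon r/n$ in [17] cannot be improved without downward moves.

**Proposition 3 (Ascending algorithms).** *Let $0<\eta\le r\le1/2$ and $n\ge4$. There are two models with $\max_t\eta_t\le\eta$ and*

$$z'/z\ge\big(1+\eta/(8r)\big)^{n/4}$$

*on which the observations of any ascending algorithm with $N$ calls are within total variation distance $Nr^{\lfloor n/2\rfloor}$. In particular, if $\eta>128\,\varepsilon r/n$, an ascending $(\varepsilon,1/3)$-approximation needs at least $r^{-\lfloor n/2\rfloor}/3$ calls.*

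*Proof.* Put $k=\lfloor n/2\rfloor$, $\xi=\eta/(8r)$ and $B_t=r^{t-1}(1+\xi)^{(t-k)^+}$. A point consists of an index and a type $j\in\{1\}\cup\{k+1,\dots,n\}$. The types have unnormalized weights $c_1=1$ and $c_j=\xi rB_{j-1}$. Given type $j$, the index is at least $t$ with probability $r^{(t-j)^+}$, for $t\le n$.

Call a point *released* at level $t$ if its type is at most $t$. For $t\ge2$, let $K_t$ resample from $\mu_t$ within the released class or within its complement, whichever contains the current point. The comparison model has $\xi=0$, so that $z=r^{n-1}$.

By induction, the released points of $\mathscr X_{t-1}$ have weight $B_t$. Since $r(1+\xi)\le3/4$, the others have weight

$$H_t=\sum_{j>t}c_j\le4\xi rB_{\max\{t,k\}}\le4\xi rB_t .$$

Therefore $\eta_t\le8\xi r=\eta$, and $\eta_n=0$. Also $H_1\le4\xi r^k\le\min\{\xi,r^k\}$, which gives

$$z'=\frac{B_n}{1+H_1}\ge z(1+\xi)^{n-k-1}\ge z(1+\xi)^{n/4}.$$

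With probability at least $1-Nr^k$, all draws from $f$ have type 1. As long as this is so, an ascending algorithm applies $K_t$ only to points released at level $t$. The output then has index at least $t'\ge t$ with probability $r^{t'-t}$, exactly as in the comparison model. This proves the bound on the distance. Finally, if $\eta>128\varepsilon r/n$, then

$$(1+\xi)^{n/4}\ge1+n\xi/4>1+4\varepsilon\ge(1+\varepsilon)/(1-\varepsilon).\qquad∎$$

For $\eta=r/4$, an ascending algorithm with polynomially many calls thus errs by a factor exponential in $n$ on one of these models. The TSA handles both at nearly quadratic cost.

The last bound is a standard two-point argument, included to calibrate Theorem 1. See [7] for a related result on Gibbs distributions.

**Proposition 4 (Cost).** *Let $r\le1/2$ and $\varepsilon\le1/6$. Even with exact samplers, a black-box $(\varepsilon,\delta)$-approximation for all models with $r_t\ge r$ needs at least $(n-1)^2\ln(1/(4\delta))/(72r\varepsilon^2)$ calls.*

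*Proof.* Compare $r_t\equiv r$ with $r_t\equiv r'=r(1+3\varepsilon/(n-1))\le3/4$. Then $z'/z\ge1+3\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. A call reveals a sequence of Bernoulli trials that ends at the first failure or at level $n$. In the first model its mean length is at most $2$. Each call therefore contributes Kullback–Leibler divergence at most

$$\frac{2(r'-r)^2}{r'(1-r')}\le\frac{72r\varepsilon^2}{(n-1)^2}.$$

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. The chain rule for the divergence finishes the proof. ∎

## 5 Discussion

For invariant kernels, the intermediate levels of a splitting scheme tolerate any average error bounded away from $2r/(1+r)^2$ from below, and they do not tolerate that value itself. In the rare-event case with $r\le1/2$ and small $\varepsilon,\delta$, the cost of the TSA has the optimal order once $\varepsilon^{-2}\ge\ln n$.

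The result is theoretical. Our constants are large, the parameters $\rho_t$, $V$ and $\alpha$ must be supplied, and the estimator, unlike that of the SSA, need not be unbiased. We do not know whether the factor $\ln n$ in the cost of the pilot can be removed.

## Appendix

## A Technical arguments

The argument has three stages.

1. Lemmas 1–3 control the occupation times of the walk.
2. Lemma 4 shows that the pilot finds an accurate profile. Theorem 2 follows.
3. Lemma 5 constructs cores from the average error, which gives Theorem 1. A separate construction gives Proposition 1.

Until the proof of Theorem 2 is complete, we assume (C1)–(C3). Consider a walk on $I=[s,s']$. Its generator $\mathcal L$ is bounded on $L^2(\pi)$. With $u_t=u(t,\cdot)$, its Dirichlet form is

$$\mathcal E(u)=-\langle u,\mathcal Lu\rangle=\sum_{t\in I}\pi_t\mathcal E_t(u_t)+\sum_{s\le t<s'}\mathcal F_t,$$

where

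$$\mathcal F_t=\min\{\pi_tr_t,\pi_{t+1}\}\,\mu_{t+1}\big((u_t-u_{t+1})^2\big).$$

Let $\bar\mu_s=\mu_s(\cdot\mid G_s)$, and let $a$ be the indicator of $\{s\}\times G_s$ divided by its $\pi$-mass. We write $\mathbb P_a$ for the law of the walk started at level $s$ from $\bar\mu_s$. Under this law, $L(a)>0$ almost surely.

Part (i) of the first lemma is a form of Hopf's maximal inequality [9]. Part (ii) combines its proof with the forward–backward martingale method; see [8, Chapter 2].

**Lemma 1.** *For any profile, any duration $T$ and any $\lambda>0$, the following hold.*

*(i) If $g\ge0$ is $\pi$-integrable, then $\mathbb P_a(L(g)>\lambda L(a))\le\pi(g)/\lambda$.*

*(ii) If $h\in L^2(\pi)$ and $\langle h,u\rangle^2\le R\,\mathcal E(u)$ for all $u\in L^2(\pi)$, then*

$$\mathbb P_a\big(|L(h)|>\lambda L(a)\big)\le\frac{10}{\lambda}\sqrt{R/T}.$$

*Proof.* Let $Y$ be stationary, and let $L^\tau$ denote integration along $Y$ over $[\tau,\tau+T]$.

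(i) Fix $S>0$ and let $E=\{\tau\in[0,S]:L^\tau(g)>\lambda L^\tau(a)\}$. By stationarity,

$$\mathbb E\int_Ea(Y_\tau)\,\mathrm d\tau=S\,\mathbb P_a(L(g)>\lambda L(a)).$$

Put $\tau_1=\inf E$ and $\tau_{j+1}=\inf(E\cap[\tau_j+T,\infty))$, for as long as these sets are nonempty. The intervals $[\tau_j,\tau_j+T)$ are disjoint and cover $E$. By continuity, $L^{\tau_j}(g)\ge\lambda L^{\tau_j}(a)$. Hence

$$\int_Ea(Y_\tau)\,\mathrm d\tau\le\lambda^{-1}\int_0^{S+T}g(Y_\tau)\,\mathrm d\tau .$$

Take expectations, divide by $S$, and let $S\to\infty$.

(ii) Now let $E=\{\tau\in[0,T]:|L^\tau(h)|>\lambda L^\tau(a)\}$. If $E$ is nonempty, it lies in $[\tau_1,\tau_1+T]$ with $\tau_1=\inf E$. The same reasoning gives

$$T\,\mathbb P_a\big(|L(h)|>\lambda L(a)\big)\le\frac2\lambda\,\mathbb E\sup_{\tau\le2T}\Big|\int_0^\tau h(Y_{\tau'})\,\mathrm d\tau'\Big| .\tag{1}$$

Let $\mathcal S=-(\mathcal L+\mathcal L^*)/2$ and $u=(\kappa+\mathcal S)^{-1}h$, where $\kappa>0$. From

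$$\kappa\|u\|^2+\mathcal E(u)=\langle h,u\rangle\le\sqrt{R\,\mathcal E(u)}$$

we get $\mathcal E(u)\le R$ and $\|h-\mathcal Su\|=\|\kappa u\|\le\sqrt{\kappa R}$.

Let $W_\tau=u(Y_\tau)-u(Y_0)-\int_0^\tau\mathcal Lu(Y_{\tau'})\,\mathrm d\tau'$. Let $W^*$ be the corresponding martingale for the reversed process $(Y_{2T-\tau})$, whose generator is $\mathcal L^*$. At time $2T$, both have second moment $4T\mathcal E(u)$, and

$$2\int_0^\tau\mathcal Su(Y_{\tau'})\,\mathrm d\tau'=W_\tau+W^*_{2T}-W^*_{2T-\tau}.$$

Apply Doob's inequality and let $\kappa\to0$. The expectation in (1) is then at most $\frac12(2+1+2)\sqrt{4TR}=5\sqrt{TR}$. ∎

**Lemma 2.** *Let $g\ge0$ in $L^2(\pi)$ vanish outside the sets $\{t\}\times G_t$, and let $\pi(g)\le1$. Then Lemma 1(ii) applies to $h=g-\pi(g)a$ with*

$$R=\frac{2\|g\|^2}{\gamma}+\frac{12\Lambda_I}{\theta\gamma\underline\pi},\qquad\underline\pi=\min_{t\in I}\pi_t .$$

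*If the profile is $c$-accurate, then $1/\underline\pi\le c^2(\ell+1)$.*

*Proof.* Let $c_t$ be the mean of $u_t$ on $G_t$. Then

$$\langle h,u\rangle=\sum_t\pi_t\mu_t\big(g_t(u_t-c_t)\big)+\sum_t\pi_t\mu_t(g_t)(c_t-c_s).$$

By (C1), the square of the first sum is at most $\|g\|^2\mathcal E(u)/\gamma$.

For the second sum, write $c_t-c_{t+1}=(c_t-u_t)+(u_t-u_{t+1})+(u_{t+1}-c_{t+1})$. Square this and integrate over $G_t\cap G_{t+1}$ with respect to $\mu_{t+1}\le\mu_t/r_t$. By (C1) and (C2),

$$(c_t-c_{t+1})^2\le\frac{3}{\theta\gamma r_t\underline\pi}\big[\pi_t\mathcal E_t(u_t)+\mathcal F_t+\pi_{t+1}\mathcal E_{t+1}(u_{t+1})\big].$$

The brackets sum to at most $2\mathcal E(u)$. The Cauchy–Schwarz inequality therefore gives

$$\max_t(c_t-c_s)^2\le\frac{6\Lambda_I\,\mathcal E(u)}{\theta\gamma\underline\pi},$$

and the formula for $R$ follows. The last claim holds because $\pi_t\propto q_t/v_t$. ∎

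The next lemma uses the Feynman–Kac argument of Wu [20].

**Lemma 3.** *Let $\sigma$ be the normalized occupation measure of the walk on $[s,s]$, run from $\bar\mu_s$ for time $J$. Let $h$ vanish outside $G_s$, with $|h|\le1$ and $\mu_s(h)=0$. Then, for $y>0$,*

$$\mathbb P(\sigma(h)>y)\le2\exp(-\gamma Jy^2/4).$$

*Proof.* If $c$ is the mean of $u$ on $G_s$, then (C1) gives

$$\mu_s(hu^2)=\int_{G_s}h\,(u-c)(u+c)\,\mathrm d\mu_s\le2\|u\|\sqrt{\mathcal E_s(u)/\gamma}.$$

Hence $\langle u,(\mathcal L+\kappa h)u\rangle\le\kappa^2\|u\|^2/\gamma$ for $\kappa>0$, and so

$$\mathbb E_{\mu_s}\exp(\kappa L(h))=\big\langle1,\exp(J(\mathcal L+\kappa h))1\big\rangle\le\exp(J\kappa^2/\gamma).$$

Use $\bar\mu_s\le2\mu_s$ and Markov's inequality with $\kappa=\gamma y/2$. ∎

**Lemma 4.** *Let $p_I(x)$ be the probability that Pilot$(I,x)$ returns an $A$-accurate profile. For suitable $M$ and all sufficiently large $C$, both depending only on $\theta$, every block $I=[s,s']$ with $\ell\ge1$ satisfies*

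$$\bar\mu_s(p_I)\ge\theta/2,\qquad\text{and}\qquad\bar\mu_s(p_I)\ge0.97\ \text{ if }s=1 .$$

*For every $x$, the expected number of calls is $\mathcal O_\theta(\gamma^{-1}\ell\Lambda_I\ln(2\ell))$.*

*Proof.* Put $\zeta=\theta/8$ and $\lambda=2/\zeta$, so that $A=4\lambda/\theta$. Choose an integer $M\ge1$ with

$$4M\exp(-M\theta^2/256)\le0.01 .\tag{2}$$

We use induction on $\ell$. None of the requirements on $C$ below depends on the block.

*Step 1: the case $\ell=1$.* Consider the run that produces $\sigma$. Since $a\le2$, we have $J_I\ge L(a)/2$. Let $O=G_s\cap G_{s+1}\subseteq\mathscr X_s$ and $g=\mathbf 1_O/\mu_s(O)$. Then $\mu_s(O)\ge\theta r_s$ and $\|g\|^2\le\Lambda_I/\theta$. By Lemmas 1 and 2, for large $C$ the inequalities

$$L(\mathbf 1_{\mathscr X_s})\le\lambda r_sL(a)/2,\qquad J_I\le\lambda L(a),\qquad L(g)\ge L(a)/2$$

fail with probabilities at most $\zeta$, $\zeta/2$ and $\zeta/2$. Together they give

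$$\theta r_s/(2\lambda)\le\sigma(\mathscr X_s)\le\lambda r_s .$$

The rounded output is therefore $A$-accurate with probability at least $1-2\zeta\ge0.975$.

*Step 2: a finite list of bad events.* Let $\ell\ge2$. For $0\le i\le k$ and a profile $w$ on $[s,s_i]$, consider a run of duration $T_I$. Put

$$U_t=\frac{L_t/\pi_t}{L_s/\pi_s},\qquad\text{so that}\qquad\frac{w_tL_t}{L_s}=U_t\,\frac{q_t}{q_s}.$$

If $i<k$, also define

$$p(t,y)=\mathbf 1\{t=s_i,\ y\in G_{s_i}\}\,p_{[s_i,s_{i+1}]}(y).$$

The induction hypothesis gives $\pi(p)\ge\pi_{s_i}\theta/4$. We list the following events.

- (F1) For every $w$ and $t$: $U_t>\lambda$.
- (F2) For every $A^2$-accurate $w$ and every $t$: $U_t<1/(4\lambda)$.
- (F3) For every $A$-accurate $w$, when $i<k$: $L_{s_i}=0$ or $L(p)<\theta L_{s_i}/(8\lambda)$.

We claim that each has $\mathbb P_a$-probability at most $\zeta$. For (F1), this follows from $L_s/\pi_s\ge L(a)/2$ and Lemma 1(i).

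For (F2), let $g$ be the normalized indicator of $\{t\}\times G_t$. For (F3), let $g=p/\pi(p)$. In both cases $\|g\|^2\le4/(\theta\underline\pi)$, so Lemma 2 gives

$$R\le40A^4\ell\Lambda_I/(\theta\gamma).$$

Thus, for large $C$, the inequality $L(g)\ge L(a)/2$ fails with probability at most $\zeta/2$. By Lemma 1(i), so does $L_{t'}/\pi_{t'}\le\lambda L(a)$ for any fixed $t'$. With $t'=s$, these two inequalities exclude (F2), because $L_t/\pi_t\ge L(g)/2$. With $t'=s_i$, they exclude (F3). This proves the claim.

A ratio $w_{t+1}/w_t$ takes at most $1+\log_2(A^4/\rho_t)\le A^4/\rho_t$ values. The number of events in the list is therefore at most

$$(\ell+1)(2\ell+3)A^{4\ell}\exp(\Lambda_I)=\exp(\mathcal O_\theta(\Lambda_I)).$$

*Step 3: one measure $\sigma$ serves for all profiles.* Let $x\sim\bar\mu_s$. By Lemma 1(i) on $[s,s]$,

$$\mathbb P\Big(\sigma(G_s^c)>\frac{1-\theta}{1+\theta}\,\sigma(G_s)\Big)\le\frac{(1-2\theta)(1+\theta)}{(1+2\theta)(1-\theta)}\le1-\theta .$$

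So $\sigma(G_s)\ge(1+\theta)/2$ with probability at least $\theta$, and surely if $s=1$.

For an event in the list, let $\phi(y)$ be its probability for a run started at $(s,y)$. Then $\bar\mu_s(\phi)\le\zeta$. Apply Lemma 3 to $h=(\phi-\bar\mu_s(\phi))\mathbf 1_{G_s}$ with deviation $\zeta$. For large $C$, a union bound shows that $\sigma(\phi\mathbf 1_{G_s})\le2\zeta$ for all events in the list, except with probability $\theta/100$.

Call $\sigma$ *good* if both conclusions hold. This has probability at least $0.99\theta$, and at least $0.999$ if $s=1$. Given a good $\sigma$, a $\sigma$-run avoids any specified event of the list with probability at least

$$\sigma(G_s)-2\zeta\ge\tfrac12+\tfrac\theta4 .\tag{3}$$

The list was fixed in advance and covers all profiles. Hence (3) also holds conditionally on the past of the algorithm, even though the profile in use depends on $\sigma$.

*Step 4: the rounds.* Fix a good $\sigma$. Suppose that $v$ is $A$-accurate at the start of round $i$, as it is for $i=1$. By (3) and (F3), each execution of (a) produces an $A$-accurate $v'$ with conditional probability at least $\theta/(16\lambda)=\theta^2/256$. The candidate $w$ is then $A^2$-accurate. By (2), the probability that some round starts with an $A$-accurate $v$ but has no such candidate is at most $0.01$.

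By (3) and Hoeffding's inequality, a specified event (F1) or (F2) occurs in a majority of the runs in (b) with probability at most $\exp(-N_I\theta^2/8)$. At most $16M^2\ell$ such events are involved. For large $C$, the total probability is at most $0.01$.

Outside these exceptions, all medians are at most $\lambda q_t/q_s$, and those of an $A^2$-accurate candidate are at least $q_t/(4\lambda q_s)$. Since $8\lambda\le A$, the rounded maximum is again $A$-accurate. Given a good $\sigma$, the pilot thus succeeds with probability at least $0.98$. Both probability bounds follow.

*Step 5: cost.* Apart from recursion, the expected number of calls is at most $J_I+4M^2(N_I+1)T_I$. If $\ell\le4M$, all sub-blocks have length one, and recursion adds at most $MJ_I$. These two amounts together are at most $C_1\gamma^{-1}\ell\Lambda_I\ln(2\ell)$, with $C_1$ depending only on $\theta$.

If $\ell>4M$, each sub-block has length at most $\ell/(2M)$ and is treated at most $M$ times. The values of $\Lambda$ for the sub-blocks sum to $\Lambda_I$. Induction now bounds the total by $2C_1\gamma^{-1}\ell\Lambda_I\ln(2\ell)$. ∎

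*Proof of Theorem 2.* Consider one replication, at first without the limit on calls. By Lemma 4, the profile is $A$-accurate with probability at least $0.97$. Fix such a profile. Since $G_1=\mathscr X$, the final run has law $\mathbb P_a$, and $L(a)=L_1/\pi_1$.

From $\pi_t=\pi_1q_t/v_t$ we get $\pi(F)=\pi_1z$. With $g=F/(\pi_1z)$, it follows that

$$\frac{\widehat Z}{z}=\frac{L(g)}{L(a)},\qquad\pi(g)=1,\qquad\|g\|^2=\frac{\sum_tv_t\,\mathbb E_f[\varphi^2\mathbf 1_{\mathscr Z_t}]}{\pi_1z^2}\le A^3nV .$$

Write $g=g'+g''$, where $g'$ is the restriction of $g$ to the cores. By (C3), $\pi(g'')\le\varepsilon/4$. Lemma 1(i) gives

$$\mathbb P_a\big(L(g'')>\tfrac34\varepsilon L(a)\big)\le\tfrac13 .$$

Lemma 2 applies to $g'$ with $R\le\gamma^{-1}n(2A^3V+12A^2\Lambda/\theta)$. For large $C$, therefore,

$$\mathbb P_a\big(|L(g')-\pi(g')L(a)|>\tfrac14\varepsilon L(a)\big)\le0.01 .$$

Outside these two events, $1-\varepsilon/2\le\widehat Z/z\le1+\varepsilon$.

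The expected number of calls is $\mathcal O_\theta(\gamma^{-1}\mathcal N)$. By Markov's inequality, we can choose $C'$ so that the limit is exceeded with probability at most $0.01$. A replication then fails with probability at most $0.03+\frac13+0.01+0.01<0.4$. By Hoeffding's inequality, the median fails with probability at most $\delta$. All requirements on $M$, $C$ and $C'$ are met by polynomials in $1/\theta$. ∎

**Lemma 5.** *Suppose that $\eta_t\le(1-\alpha)2m(1-m)$ with $m\in[0,1/2]$. Then there is a set $G_t$ that satisfies (C1) with $\gamma=(\alpha/4)^5/148$, has $\mu_t(G_t^c)\le(1-\alpha/2)m$, and satisfies*

$$\mu_t(B\setminus G_t)\le2\int D_t(x,B)\,\mu_t(\mathrm dx)\quad\text{for all Borel sets }B.\tag{4}$$

*Proof.* We omit the subscript $t$. Let $k_0(x,y)\in[0,1]$ be a jointly measurable density of $K(x,\cdot)\wedge\mu$ with respect to $\mu$. Thus $D(x,\mathrm dy)=(1-k_0(x,y))\mu(\mathrm dy)$. For $u\in L^2(\mu)$, define

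$$k(x,y)=\tfrac12\big(k_0(x,y)+k_0(y,x)\big),\qquad d(x)=\int k(x,y)\,\mu(\mathrm dy),$$

$$e(x)=\int k(x,y)(u(x)-u(y))^2\,\mu(\mathrm dy).$$

Then $\mu(1-d)=\eta$ and $\mu(e)\le2\mathcal E(u)$. With $\xi=\alpha/4$, the hypothesis implies

$$\eta\le(1-\xi)^2(1-\alpha/2)\,2m(1-m)<(1-\xi)^2/2 .\tag{5}$$

*Construction.* Let $b\ge0$ be a $\xi$-quantile of $1-d$. That is, $H=\{1-d\le b\}$ has mass at least $\xi$, and $\{1-d<b\}$ has mass at most $\xi$. Since $\eta\ge(1-\xi)b$, we have $b<(1-\xi)/2$. Put

$$\psi(y)=\frac1{\mu(H)}\int_Hk(x,y)\,\mu(\mathrm dx),$$

$$G'=\{d\ge b+\xi\}\cup\{\psi\ge\xi\},\qquad G''=\Big\{y:\int k_0(x,y)\,\mu(\mathrm dx)\ge\tfrac12\Big\},$$

and $G=G'\cup G''$. Property (4) is immediate from the definition of $G''$.

*Mass.* Let $m'=1-\mu(G')$. Since $\mu(1-\psi)\le b$, Markov's inequality gives $(1-\xi)m'\le b$. In particular, $m'<1/2$. Outside $G'$ we have $1-d>1-b-\xi$. On $G'$ we have $1-d\ge b$, except on a set of mass at most $\xi$. Hence

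$$\eta\ge m'(1-b-\xi)+(1-m'-\xi)b=(1-\xi)m'+b(1-\xi-2m').$$

If $1-\xi-2m'$ were negative, then $b<(1-\xi)/2$ would give $\eta>(1-\xi)^2/2$, contrary to (5). We may therefore insert $b\ge(1-\xi)m'$, which yields

$$\eta\ge(1-\xi)m'(2-\xi-2m')\ge(1-\xi)^2\,2m'(1-m').$$

By (5), $m'(1-m')\le(1-\alpha/2)m(1-m)$. This gives first $m'\le m$ and then

$$m'\le(1-\alpha/2)m\le\tfrac12-\xi .$$

*Poincaré inequality.* Let $c$ be the mean of $u$ on $H$, and write $\Psi(B)=\int_B(u-c)^2\,\mathrm d\mu$. If $x\in H$ and $d(y)\ge b+\xi$, then

$$\int\min\{k(x,\cdot),k(y,\cdot)\}\,\mathrm d\mu\ge d(x)+d(y)-1\ge\xi .$$

It follows that $\xi(u(x)-u(y))^2\le2e(x)+2e(y)$. Average over $x\in H$, use Jensen's inequality, and integrate over $y$. Since $H\subseteq\{d\ge b+\xi\}$, we obtain

$$\Psi(H)\le\Psi(\{d\ge b+\xi\})\le8\,\mathcal E(u)/\xi^2 .$$

Next, suppose that $\int_Bk(x,y)\,\mu(\mathrm dx)\ge p$ for all $y\in B'$. Integrating $(u(y)-c)^2\le2(u(y)-u(x))^2+2(u(x)-c)^2$ against $k$ over $B\times B'$ gives

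$$p\,\Psi(B')\le4\mathcal E(u)+2\Psi(B).\tag{6}$$

Apply (6) with $B=H$, $B'=\{\psi\ge\xi\}$ and $p=\xi^2$. This shows that $\Psi(G')\le28\,\mathcal E(u)/\xi^4$. Since $m'\le\frac12-\xi$, we may apply (6) again with $B=G'$, $B'=G''$ and $p=\xi/2$, and get $\Psi(G'')\le120\,\mathcal E(u)/\xi^5$. Thus $\Psi(G)\le148\,\mathcal E(u)/\xi^5$. Replacing $c$ by the mean of $u$ on $G$ can only decrease the left side. ∎

*Proof of Theorem 1.* Take $G_1=\mathscr X$, which satisfies (C1) because $K_1$ is exact. For $t\ge2$, take $G_t$ from Lemma 5 with $m=m_t$. Then $\mu_t(G_t)\ge\frac12+\alpha/4$. Since $\mu_{t+1}\le\mu_t/r_t$,

$$\mu_{t+1}(G_t\cap G_{t+1})\ge1-(1-\alpha/2)\Big(\frac{m_t}{r_t}+m_{t+1}\Big)\ge\frac\alpha2 .$$

So (C2) holds with $\theta=\alpha/10$. By (4), the sum in (C3) is at most $2\beta z\le\varepsilon z/4$. Theorem 2 now applies. ∎

*Proof of Proposition 1.* Take $G_1=\mathscr X$. At the other levels we remove a maximal sparse set, a familiar way of finding expanders (compare [10]). We omit the subscript $t$.

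Let $Q$ be the symmetrization of $\mu(\mathrm dx)K(x,\mathrm dy)$. By invariance, $Q(B,B^c)=\int_BK(x,B^c)\,\mu(\mathrm dx)$. Testing the definition of $\omega$ with $\nu=(1-\mu(B)+\mathbf 1_B)\mu$ gives

$$Q(B,B^c)\ge\mu(B)\mu(B^c)-\omega .$$

Call $B$ *sparse* if $\mu(B)\le3/4$ and $Q(B,B^c)\le\mu(B)/16$. The mass $y$ of a sparse set satisfies $y(15/16-y)\le\omega\le1/16$. This forces $y<1/2$, and then $y\le4\omega$.

The empty set is sparse, and so is any increasing union of a sequence of sparse sets. Choose such a sequence in which the $(j+1)$st set has mass within $1/j$ of the supremum over all sparse supersets of the $j$th. Its union $B_\infty$ has no sparse superset of greater mass. Put $G=B_\infty^c$.

Let $B\subseteq G$ with $0<\mu(B)\le\mu(G)/2$. The set $B\cup B_\infty$ has mass at most $3/4$ and is not sparse. Hence

$$Q(B,G\setminus B)>\frac{\mu(B)+\mu(B_\infty)}{16}-Q(B_\infty,G)\ge\frac{\mu(B)}{16}.$$

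The symmetrized chain, with moves out of $G$ rejected, therefore has conductance at least $1/16$. By Cheeger's inequality [11], a reversible chain of conductance $\Phi$ has spectral gap at least $\Phi^2/8$. This gives (C1) with $\gamma=2^{-11}$.

Finally, $\mu_t(G_t^c)\le4\omega_t$. Thus $\mu_t(G_t)\ge3/4$ and $\mu_{t+1}(G_t\cap G_{t+1})\ge1/2$, which gives (C2). The sum in (C3) is at most $4\sum_tq_tb_t\omega_t\le\varepsilon z/4$. ∎
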